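\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\NW}{\mathrel{\mathit{NW}}}
\newcommand{\PE}{\mathrel{\mathit{PE}}}
\newcommand{\VW}{\mathrel{\mathit{VW}}}
\newcommand{\LM}{\mathrel{\mathit{LM}}}
\newcommand{\R}{\mathrel{R}}
\newcommand{\Q}{\mathrel{Q}}
\newcommand{\W}{\mathrel{W}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Maximal Order Independent Forms of Weak Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of weak dominance by pure strategies can be retained if
iterated elimination is to be order independent, up to payoff equivalence and
renaming, in all finite games. We consider the relations between strict and
weak dominance that satisfy an independence, an invariance and a reinforcement
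condition. For two players there are exactly three maximal order independent
relations of this kind. One is the nice weak dominance of Marx and Swinkels.
The other two require a strict improvement against the opponent's best
responses to the dominated, respectively the dominating, strategy. They are not
hereditary, yet their outcome is literally unique. For three or more players
nice weak dominance is still maximal, and we determine all maximal relations
that respect the opponents' dominant strategies. There is a continuum of them.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Preliminaries}

Throughout, the number $n\ge 2$ of players is fixed. A game
$G=(S_1,\dots,S_n,p_1,\dots,p_n)$ has finite non-empty strategy sets and real
payoffs, and $S_{-i}$ is the set of joint strategies of the opponents of
player $i$. A \df{restriction} of $G$ arises by passing to non-empty subsets of
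the strategy sets. We write $G-c$ for the restriction in which only the
strategy $c$ is deleted.

Let $s,t$ be strategies of player $i$. We write $s\VW t$ (\df{very weak
dominance}) if $p_i(s,x)\le p_i(t,x)$ for all $x\in S_{-i}$. The elements of
\[
T(s,t):=\{x\in S_{-i}\mid p_i(s,x)=p_i(t,x)\}
\]
are the \df{ties} of $s$ and $t$. A tie $x$ is \df{nice} if
$p_j(s,x)=p_j(t,x)$ for all players $j$. Given $s\VW t$, we write
\begin{itemize}
\item $s\mathrel{S}t$ (\df{strict dominance}) if there are no ties,
\item $s\W t$ (\df{weak dominance}) if $T(s,t)\ne S_{-i}$,
\item $s\NW t$ (\df{nice weak dominance}) if $s\W t$ and all ties are nice,
\item $s\PE t$ (\df{payoff equivalence}) if every $x\in S_{-i}$ is a nice tie.
\end{itemize}

The remaining terminology comes from Apt \cite{Apt04}. A \df{dominance
relation} $R$ specifies in each game a set of pairs $(s,t)$ of strategies, both
of the same player. It is \df{hereditary} if $s\R t$ passes to all restrictions
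that contain $s$ and $t$. For a proper restriction $G'$ of $G$ we write
$G\Ra_R G'$ if for each deleted $s$ we have $s\R t$ in $G$ for some $t$ that
belongs to $G'$. A game that admits no such step is a $\Ra_R$-\df{normal form}.
By $G\sim G'$ we mean that the two games differ only in the names of
strategies. The relation $\Ra_R$ is \df{UN} if from every game exactly one
normal form can be reached. It is \df{$\sim$-UN} if the normal forms reachable
from any given game are $\sim$-equivalent.

\subsection{Background}

Gilboa, Kalai and Zemel \cite{GKZ90} showed that $\Ra_R$ is UN whenever $R$ is a
hereditary strict partial order. This covers strict dominance. Weak dominance,
in contrast, is order dependent. Marx and Swinkels \cite{MS97} repaired this by
passing to the subrelation $\NW$. In the formulation of
\cite[Theorem 11.3]{Apt04} their result says that
$\Ra_{\mathit{NW}\cup\mathit{PE}}$ is $\sim$-UN. The proof given there rests on
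the hereditarity of ${\NW}\cup{\PE}$.

Later work has relaxed the sufficient conditions. Apt \cite{Apt11} observed that
dominance only needs to be inherited along the elimination steps themselves,
and Luo, Qian and Qu \cite{LQQ20} used a condition of this type for abstract,
possibly infinite, procedures. Order independent procedures based on weak
dominance also exist outside the setting of binary relations, notably the unary
dominance of B\"orgers \cite{Bor93} and the elimination of strategy profiles
studied by Hillas and Samet \cite{HS20}.

All these results say that certain procedures are order independent. We know of
none that tells whether nice weak dominance can be enlarged, or what the
alternatives to it are.

\subsection{Motivation}
\label{sec:motivation}

It is remarked in \cite{Apt04} that order independence tends to fail without
hereditarity. This suggests the following question. \emph{If hereditarity is
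not required in any form, what are the largest order independent parts of weak
dominance?}

To make it precise we call a dominance relation $R$ a \df{rule} if the following
conditions hold, where $s,t$ are strategies of player $i$.
\begin{description}
\item[(A1)] $S\subseteq R\subseteq W$.
\item[(A2)] \emph{Independence.} Adding or deleting other strategies of player
  $i$ does not affect whether $s\R t$.
\item[(A3)] \emph{Invariance.} Neither does renaming strategies or players,
  replacing any $p_j$ by $\alpha p_j+\beta$ with $\alpha>0$, or adding to $p_i$
  a function of the opponents' joint strategy.
\item[(A4)] \emph{Reinforcement.} If $s\R t$ in a restriction $G'$ of $G$, and
  $p_i(s,x)<p_i(t,x)$ for all $x\in S_{-i}\setminus S'_{-i}$, then $s\R t$ in
  $G$.
\end{description}
Condition (A2) is the IIIA condition of \cite{GKZ90,Apt04}. The relations $S$,
$\NW$ and $W$ are rules. A rule may use the opponents' payoffs, as $\NW$ does,
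and it may use cardinal information. It is not assumed to be transitive.

For the upper bounds we use a weak form of order independence. Call $R$
\df{consistent} if $G'\sim G''$ whenever $G\Ra_R^*G'$, $G\Ra_R^*G''$ and both
$G'$ and $G''$ are $\Ra_{R\cup\mathit{PE}}$-normal forms. This holds if $\Ra_R$
is UN, and also if $\Ra_{R\cup\mathit{PE}}$ is $\sim$-UN. In particular $\NW$ is
consistent. A consistent rule is \df{maximal} if no other consistent rule
contains it.

For two players we now introduce two more rules:
\begin{itemize}
\item $s\mathrel{L}t$ if $s\W t$ and no best response of the opponent to $s$ is
  a tie,
\item $s\mathrel{U}t$ if $s\W t$ and no best response of the opponent to $t$ is
  a tie.
\end{itemize}
The letters refer to the lower and the upper member of the pair. In each of the
following games $s\W t$, and $b$ is the only tie.
\begin{equation}\label{eq:games}
\begin{array}{c|cc} & b & z\\ \hline s & 0,1 & 0,0\\ t & 0,1 & 1,0\end{array}
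\qquad
\begin{array}{c|cc} & b & z\\ \hline s & 0,0 & 0,1\\ t & 0,1 & 1,0\end{array}
\qquad
\begin{array}{c|cc} & b & z\\ \hline s & 0,1 & 0,0\\ t & 0,0 & 1,1\end{array}
\end{equation}
Of the three rules, only $\NW$ relates $s$ to $t$ in the first game, only $L$ in
the second, and only $U$ in the third. Deleting $z$ shows that $L$ and $U$ are
not hereditary, even after $\PE$ is added to them.

We prove that $\Ra_L$ and $\Ra_U$ are nevertheless UN. Our main result is that
\emph{for two players every consistent rule is contained in $\NW$, in $L$ or in
$U$}. So, among rules, the repair of weak dominance found in \cite{MS97} cannot
be improved, and it has exactly two competitors.

With more players, best responses have to be replaced by the generalized saddle
points of Shapley \cite{Sha64}. The choice between $s$ and $t$ can then be made
to depend on the size of the saddle point, and this leads to a continuum of
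maximal consistent rules.

\subsection{Organization of the paper}

Section \ref{sec:ars} contains the sufficient condition for order independence
that we need. In Section \ref{sec:anchored} we define the new rules for any
number of players and apply this condition to them. The converse direction
begins in Section \ref{sec:consistent}, where we also show that $\NW$ is
maximal. It continues in Section \ref{sec:ties} and ends with the classification
theorems of Section \ref{sec:classification}. Section \ref{sec:mixed} treats a
version of $L$ for mixed strategies, and the last section collects the results.

\section{Abstract Reduction Systems}
\label{sec:ars}

We use the following result of Huet \cite{Hue80}, in the form of
\cite[Lemma 7.1]{Apt04}. When $\sim$ is equality it is the lemma of Newman
\cite{New42}.

\begin{lemma}[Newman]\label{lem:newman}
Let $\to$ be a binary relation without infinite $\to$ sequences and $\sim$ an
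equivalence relation on the same set. Suppose that
\begin{itemize}
\item if $a\to b$ and $a\to c$, then $b\to^*d$ and $c\to^*d'$ for some
  $d\sim d'$,
\item if $a\sim b$ and $a\to c$, then $b\to d$ for some $d\sim c$.
\end{itemize}
Then the normal forms reachable from any given element are $\sim$-equivalent.
\end{lemma}

Call a dominance relation $Q$ \df{persistent} if $s\Q t$ in $G$ implies $s\Q t$
in $G'$ whenever $G\Ra_{\mathit{VW}}G'$ and $s,t$ belong to $G'$. The next lemma
is a routine adaptation of the arguments of \cite{Apt04}, in the spirit of
\cite{Apt11}.

\begin{lemma}[Persistence]\label{lem:persistence}
Let $R\subseteq W$ be transitive and independent of the names of strategies.
\begin{enumerate}
\item If $R$ is persistent, then $\Ra_R$ is UN.
\item If $R\circ{\PE}\subseteq R$, ${\PE}\circ R\subseteq R$ and $R\cup{\PE}$ is
  persistent, then $\Ra_{R\cup\mathit{PE}}$ is $\sim$-UN.
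\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q:=R$ in (i) and $Q:=R\cup{\PE}$ in (ii). Then $Q$ is transitive and
persistent. If $r$ is deleted in a step $G\Ra_QG'$, then $G\Ra_QG-r$, and by
persistence either $G-r=G'$ or $G-r\Ra_QG'$. So we may confine ourselves to
steps that delete one strategy.

Let $G\Ra_QG-r$ and $G\Ra_QG-s$ with $r\ne s$. If we are in case (ii) and
$r\PE s$, then $G-r\sim G-s$. Otherwise $r\Q s$ and $s\Q r$ cannot both hold,
since $R\subseteq W$. We have $r\Q r'$ for some $r'\ne r$. If $r'=s$, take
$s'\ne s$ with $s\Q s'$; then $s'\neq r$ and $r\Q s'$. So in any case $r$ is
$Q$-dominated by a strategy other than $r$ and $s$. Persistence gives
$G-s\Ra_QG-r-s$, and likewise $G-r\Ra_QG-r-s$. Now apply Newman's Lemma
\ref{lem:newman}, with equality in place of $\sim$ in case (i).
\end{proof}

\section{Anchored Dominance Relations}
\label{sec:anchored}

For a strategy $s$ of player $i$ let $G_s$ be the game among the opponents of
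$i$ that results from fixing $s$. A \df{box} is a product
$Y=\prod_{j\ne i}Y_j$ of non-empty sets $Y_j\subseteq S_j$, and $Y_{-j}$ is the
product of its factors other than $Y_j$. We call $Y$ \df{stable} in $G_s$ if for
all $j\ne i$ and $c\in S_j$ there is $c'\in Y_j$ such that
\[
p_j(s,c,y)\le p_j(s,c',y)\qquad\text{for all }y\in Y_{-j}.
\]
Stable boxes are Shapley's weak generalized saddle points
\cite{Sha64,BBS16}, taken here in the opponents' game. For $n=2$ a box is stable
in $G_s$ iff it contains a best response to $s$. The first item below appears,
for zero-sum games, in \cite[Lemma 1]{BBS16}.

\begin{lemma}[Stability]\label{lem:stability}\mbox{}
\begin{enumerate}
\item If $Y$ is stable in $G_s$ and $Z$ is stable in the restriction of $G_s$ to
  $Y$, then $Z$ is stable in $G_s$.
\item If $G\Ra_{\mathit{VW}}G'$ and $s\in S'_i$, then $S'_{-i}$ is stable in
  $G_s$.
\item A stable box in which at most one factor has several elements contains a
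  one-element stable box.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) combine the two defining inequalities on $Z_{-j}\subseteq Y_{-j}$. Item
(ii) is immediate from the definitions. For (iii) choose a best strategy within
the exceptional factor and use (i).
\end{proof}

The boxes in which at most one factor has several elements are said to be of
\df{trivial type}. The \df{type} of any other box $Y$ is the multiset of the
numbers $|Y_j|$. So there is one type if $n=2$, and there are countably
infinitely many if $n\ge3$.

Let $s\VW t$. A box contained in $T(s,t)$ is a \df{lower box} of $(s,t)$ if it
is stable in $G_s$, and an \df{upper box} if it is stable in $G_t$. For a set
$K$ of types we define the \df{anchored dominance relation} $R_K$ by
\begin{quote}
$s\mathrel{R_K}t$ iff $s\VW t$, no lower box of $(s,t)$ has its type in $K$, and
no upper box of $(s,t)$ has its type outside $K$.
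\end{quote}
Taking for $K$ the set of all types we get the relation $L$, which forbids lower
boxes. Taking $K=\emptyset$ we get the relation $U$, which forbids upper boxes.
For $n=2$ these are the relations of Subsection \ref{sec:motivation}, and they
are the only anchored ones.

We say that $R$ \df{respects dominant strategies} if $s\R t$ holds whenever
$s\W t$ and some opponent has a strategy that is strictly dominant in both $G_s$
and $G_t$ and occurs in no tie of $s$ and $t$. In this situation a tie can arise
only through an evident mistake of that opponent.

\begin{theorem}[Anchored Elimination]\label{thm:anchored}
For every set $K$ of types
\begin{enumerate}
\item $R_K$ is a rule that respects dominant strategies,
\item $\Ra_{R_K}$ is UN and $\Ra_{R_K\cup\mathit{PE}}$ is $\sim$-UN.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A pair without ties has no lower or upper boxes. If $T(s,t)=S_{-i}$, then
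$S_{-i}$ is both a lower and an upper box. This gives (A1), while (A2) and (A3)
are clear. In the situation of (A4) the ties in $G$ and $G'$ are the same, so a
lower or upper box in $G$ is also one in $G'$. Finally, a strictly dominant
strategy of opponent $j$ belongs to the $j$th factor of every stable box. If it
occurs in no tie, then no stable box consists of ties.

(ii) Let $s\mathrel{R_K}t\mathrel{R_K}u$. Then $T(s,u)=T(s,t)\cap T(t,u)$. So a
lower box of $(s,u)$ is a lower box of $(s,t)$, and an upper box of $(s,u)$ is
an upper box of $(t,u)$. Hence $R_K$ is transitive. If
$G\Ra_{\mathit{VW}}G'$, then by the Stability Lemma \ref{lem:stability} a lower
or upper box of a pair in $G'$ is also one in $G$. Hence $R_K$ is persistent,
and so is $R_K\cup{\PE}$. Replacing $s$ or $t$ by a payoff equivalent strategy
changes none of $G_s$, $G_t$ and $T(s,t)$. So both parts of the Persistence
Lemma \ref{lem:persistence} apply.
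\end{proof}

Note that $L$ never deletes a strategy used in a pure Nash equilibrium $(s,x)$,
since $\{x\}$ is a lower box of every pair $s\VW t$.

\begin{lemma}[Incomparability]\label{lem:incomparable}
If $K\ne K'$, then $R_K\not\subseteq R_{K'}$.
\end{lemma}

\begin{proof}
Fix a type $\tau$ and a box $Y$ of this type, with one element if $\tau$ is
trivial. Number the opponents with several strategies in $Y$ as $1,\dots,m$, so
that $m=0$ or $m\ge2$. For $j\le m$ identify $Y_j$ with a subset of
$[-1,1]\setminus\{0\}$ that contains $1$ and $-1$. Define a game $\Gamma$ on $Y$
in which opponent $1$ receives $y_1y_2$, each opponent $j$ with $2\le j\le m$
receives $-y_jy_1$, and the others receive $0$.

The only stable box of $\Gamma$ is $Y$. Indeed, let $m\ge2$, let $Z$ be stable,
and let $\sigma$ be the sign of an element of $Z_2$. A stable box contains the
unique best responses to its elements, so in turn $\sigma\in Z_1$,
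$-\sigma\in Z_2$, $-\sigma\in Z_1$ and $\sigma\in Z_2$. But then, for
$j\le m$, no strategy of $j$ is at least as good on $Z_{-j}$ as a different one.
So $Z=Y$.

Now give one opponent an extra strategy $z$, and give player $i$ two strategies
$s,t$. Player $i$ receives $1$ if $t$ and $z$ are played, and $0$ otherwise. The
opponents are paid as in $\Gamma$ when $z$ is not played. When it is, they
receive $-2$ against $s$ and $2$ against $t$. Then $Y$ is the only lower box of
$(s,t)$ and there is no upper box, so $s\mathrel{R_K}t$ iff $\tau\notin K$.
Exchanging $-2$ and $2$ gives a game in which $s\mathrel{R_K}t$ iff $\tau\in K$.
If $\tau$ lies in just one of $K$ and $K'$, one of these two games proves the
claim.
\end{proof}

\section{Consistent Dominance Relations}
\label{sec:consistent}

We now derive structural properties from order independence. In this section
$R$ is a consistent dominance relation that satisfies (A1) and (A2). We call the
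strategies of the distinguished player $i$ \df{rows}.

The following construction blocks all eliminations except those we wish to
observe. Let $|S_{-i}|\ge2$ and let $M-1$ exceed the absolute values of all
payoffs. The \df{padding} of $G$ has a new row $r_x$ for each $x\in S_{-i}$. All
players receive $M$ at $(r_x,x)$, and $-M$ at $(r_x,y)$ for $y\ne x$. The
padding has the following property, and keeps it when old rows are deleted.
\begin{description}
\item[(P)] If $a\VW a'$ and $a\ne a'$, then $a$ and $a'$ are old rows.
\end{description}
There are two reasons for this. First, each new row and each strategy of an
opponent occurs in one of the strict Nash equilibria $(r_x,x)$. Second, each new
row is somewhere worse than all old rows.

\begin{lemma}[Transitivity]\label{lem:trans}
$R$ is transitive.
\end{lemma}

\begin{proof}
Let $s\R t\R u$ in $G$. If $|S_{-i}|=1$, then $s\mathrel{S}u$. Otherwise assume,
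by (A2), that $S_i=\{s,t,u\}$, and let $H$ be the padding of $G$. Then
\[
H\Ra_RH-t\qquad\text{and}\qquad H\Ra_RH-s\Ra_RH-s-t.
\]
We have $s\W u$. So if $s\R u$ fails, then by (P) both $H-t$ and $H-s-t$ are
$\Ra_{R\cup\mathit{PE}}$-normal forms. They have different numbers of rows,
contrary to consistency.
\end{proof}

\begin{lemma}[Strict Deletion]\label{lem:strict}
Let $s\R t$ in a game $G$ with $S_i=\{s,t\}$, and let the strategy $c$ of an
opponent $j$ be strictly dominated in $G$. Then $s\R t$ or $s\PE t$ in $G-c$.
\end{lemma}

\begin{proof}
If the opponents have only one joint strategy in $G-c$, put $H:=G$. Otherwise
take $M$ large with respect to $G$, and obtain $H$ by adding to $G$ the new rows
of the padding of $G-c$. In these rows all players receive $-2M$ whenever $c$ is
played. In both cases $c$ is strictly dominated in $H$ and in $H-s$. So
\begin{equation}\label{eq:fork}
H\Ra_RH-c\qquad\text{and}\qquad H\Ra_RH-s\Ra_RH-s-c.
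\end{equation}
Suppose the conclusion fails. Then $H-c$ and $H-s-c$ are both
$\Ra_{R\cup\mathit{PE}}$-normal forms, trivially in the first case and by (P)
and (A2) in the second. This contradicts consistency.
\end{proof}

Since $\PE$ is hereditary, the same conclusion holds after any sequence of such
deletions. This already settles the status of nice weak dominance, for any
number of players and without (A3) and (A4).

\begin{theorem}[Maximality of Nice Weak Dominance]\label{thm:nice}
If $R$ is consistent, satisfies (A2), and ${\NW}\subseteq R\subseteq W$, then
$R={\NW}$.
\end{theorem}

\begin{proof}
Suppose that $t\R u$ and that $x$ is a tie of $t$ and $u$ that is not nice. Add
two rows $s$ and $v$ with the following payoffs, where $j\ne i$ and $[\,\cdot\,]$
is $1$ if the enclosed condition holds and $0$ otherwise:
\begin{align*}
p_i(s,y)&:=p_i(t,y)-[y\ne x], & p_j(s,y)&:=p_j(t,x)-[y_j\ne x_j],\\
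p_i(v,y)&:=p_i(u,y)+[y\ne x], & p_j(v,y)&:=p_j(u,x)-[y_j\ne x_j].
\end{align*}
Then $s\NW t\R u\NW v$, so $s\R v$ by the Transitivity Lemma \ref{lem:trans}.
Keep only the rows $s$ and $v$. Now each $x_j$ is strictly dominant. By the
Strict Deletion Lemma \ref{lem:strict}, $s\R v$ or $s\PE v$ holds in the
restriction to $\{s,v\}\times\{x\}$. The first is false because $x$ is a tie,
and the second because this tie is not nice.
\end{proof}

\section{Deletion in the Presence of Ties}
\label{sec:ties}

In this section and the next $R$ is a consistent rule. We need a version of the
Strict Deletion Lemma \ref{lem:strict} for a strategy $c$ that is only very
weakly dominated. The difficulty is that $R$ itself has to delete $c$ in
(\ref{eq:fork}), and we know little about $R$. For two players the next lemma
shows that one $R$-related pair with a tie forces many others.

\begin{lemma}[Single Tie]\label{lem:single}
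Let $n=2$ and $R\ne S$. There are $\varepsilon\in\{-1,0,1\}$ and $C>0$, with
$\varepsilon\ne0$ if $R\not\subseteq{\NW}$, for which the following holds.
Let $s,t$ be strategies of either player and let $j$ be the other player.
Suppose that $s\W t$, that $T(s,t)=\{b\}$, and that for some $\eta>0$ and
$z\in S_j$
\[
p_j(t,b)-p_j(s,b)=\varepsilon\eta,\qquad
\min\{p_j(s,z),p_j(t,z)\}\ge p_j(s,b)+C\eta .
\]
Then $s\R t$.
\end{lemma}

\begin{proof}
Take a game with $S_i=\{s,t\}$ in which $s\R t$ and there is a tie $b$. If
$R\not\subseteq{\NW}$, choose it so that $b$ is not nice. By (A3) we can assume
that $p_j(s,b)=0$ and $p_j(t,b)=\varepsilon\in\{-1,0,1\}$. Let $C$ exceed all
values of $|p_j|$.

Given $\alpha,\beta\ge C$ and $\delta>0$, add a strategy $z$ of player $j$ with
\[
p_j(s,z)=\alpha,\qquad p_j(t,z)=\beta,\qquad p_i(t,z)-p_i(s,z)=\delta .
\]
By (A4) we still have $s\R t$. All old strategies of $j$ are strictly dominated
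by $z$, and $s\PE t$ fails as long as $z$ is present. So the Strict Deletion
Lemma \ref{lem:strict} gives $s\R t$ in the restriction to
$\{s,t\}\times\{b,z\}$.

For a game as in the statement, the restriction to $\{s,t\}\times\{b,z\}$ is
turned into one of these $2\times2$ games by the transformations listed in (A3).
So $s\R t$ holds in this restriction, and by (A4) in the whole game.
\end{proof}

\begin{lemma}[Weak Deletion]\label{lem:weak}
Let $s\R t$ in a game $G$ with $S_i=\{s,t\}$. Let $c,c',z$ be distinct
strategies of an opponent $j$ such that $c\VW c'$ and $z$ occurs in no tie of
$s$ and $t$. Suppose that
\begin{description}
\item[(a)] $R$ respects dominant strategies, or
\item[(b)] $n=2$, $R\ne S$, and $c$ and $c'$ have at most one tie.
\end{description}
Then $s\R t$ in $G-c$.
\end{lemma}

\begin{proof}
In case (b) take $\varepsilon$ and $C$ from the Single Tie Lemma
\ref{lem:single}. If $c$ and $c'$ have a tie $a\in\{s,t\}$, add to $p_i$ a
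function of the strategy of $j$ so that $p_i(a,c')-p_i(a,c)=\varepsilon$. By
(A3) this affects neither the hypotheses nor the conclusion.

In both cases construct $H$ as in the proof of the Strict Deletion Lemma
\ref{lem:strict}, and then make one change. Choose a new row $r=r_x$ with
$x_j=c'$, and raise $p_i(r,y)$ to $M-1$ for all $y\ne x$ with
$y_j\in\{c,c'\}$. The strict Nash equilibria of the padding remain strict, and
$r$ is still worse than $s$ and $t$ when $z$ is played. So $H-c$ and $H-s-c$
still satisfy (P). Also, $s\PE t$ fails in $G-c$ because of $z$. Hence the
argument based on (\ref{eq:fork}) finishes the proof, once we show that
$c\R c'$ in $H$ and in $H-s$.

In every new row $c'$ is strictly better than $c$ for player $j$, so $c\W c'$ in
both games. In case (a) first omit all new rows except $r$. In the resulting
restrictions $r$ is strictly dominant when $j$ is held at $c$ or at $c'$, and it
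occurs in no tie of $c$ and $c'$. So $c\R c'$ holds there, and (A4) allows us to
restore the omitted rows.

In case (b), in each of the two games either $c\mathrel{S}c'$, or $a$ is the
only tie of $c$ and $c'$. For large $M$ we have
\[
\min\{p_i(r,c),p_i(r,c')\}=M-1\ge p_i(a,c)+C,
\]
so in the latter event the Single Tie Lemma \ref{lem:single} applies with
$\eta=1$.
\end{proof}

\section{Classification of the Maximal Rules}
\label{sec:classification}

The main step is to show that a rule has to choose between the two anchors. If
it tolerates a lower box in one game and an upper box of the same type in
another, then the two games can be joined into a counterexample.

\begin{lemma}[Splicing]\label{lem:splice}
Let $R$ be a consistent rule and suppose that
\begin{description}
\item[(a)] $R$ respects dominant strategies, or
\item[(b)] $n=2$ and $R\not\subseteq{\NW}$, or
\item[(c)] $n=2$ and $\Ra_R$ is UN.
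\end{description}
Let $s\R t$ in a game $G$ and $u\R v$ in a game $G'$. Then no lower box of
$(s,t)$ has the same type as an upper box of $(u,v)$. Consequently
$R\subseteq R_K$ for some $K$.
\end{lemma}

\begin{proof}
The last claim follows from the first by taking for $K$ the set of those types
that do not occur among the lower boxes of $R$-related pairs. To prove the first
claim suppose that a lower box $Y$ of $(s,t)$ and an upper box $Y'$ of $(u,v)$
have the same type.

\medskip\noindent\emph{Step 1. Aligning the two games.}
If the type is trivial, we can assume by the Stability Lemma
\ref{lem:stability}(iii) that both boxes have one element. By (A2) and (A3) we
can further assume the following. The strategies $s,t,u,v$ are distinct and
belong to the same player $i$, who has no others in $G$ and $G'$. The boxes $Y$
and $Y'$ are equal. The strategy sets $X_j$ and $X'_j$ of each opponent $j$ in
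$G$ and $G'$ satisfy $X_j\cap X'_j=Y_j$. We write $X$ and $X'$ for the products
of these sets, and $p'_j$ for the payoffs in $G'$.

By (A3) we can still add a constant to $p'_j$ for one opponent $j$. In case (a)
we choose it so that
\begin{equation}\label{eq:notnice}
p_j(s,y)\ne p'_j(v,y)\qquad\text{for some }y\in Y.
\end{equation}
In cases (b) and (c) we have $Y=\{b\}$ and $R\ne S$. Take $\varepsilon$ and $C$
from the Single Tie Lemma \ref{lem:single}, and choose the constant so that
\[
p'_j(u,b)-p_j(t,b)=\varepsilon\eta\qquad\text{with }\eta\in\{1,2\}.
\]
In case (b) $\varepsilon\ne0$, so at least one of the two values of $\eta$
yields (\ref{eq:notnice}), and we use that one.

\medskip\noindent\emph{Step 2. Joining them.}
Define a game $H$ with the rows $s,t,u,v$ in which each opponent $j$ has the
strategies $X_j\cup X'_j\cup\{z_j\}$, where $z_j$ is new. The opponents' payoffs
are those of $G$ on $\{s,t\}\times X$ and those of $G'$ on $\{u,v\}\times X'$.
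In all remaining entries opponent $j$ is paid as follows, where $M$ is large:
\[
\begin{array}{l|cc}
 & j\text{ plays }z_j & j\text{ plays another strategy}\\ \hline
\text{rows }s,v & -2M & -M\\
\text{rows }t,u & M & 0
\end{array}
\]
Player $i$ receives $0$ in row $s$. The gain of $i$ from switching
\begin{itemize}
\item from $s$ to $t$ is as in $G$ on $X$, and $1$ elsewhere,
\item from $t$ to $u$ is $0$ on $Y$, and $1$ elsewhere,
\item from $u$ to $v$ is as in $G'$ on $X'$, and $1$ elsewhere.
\end{itemize}
By (A3) and (A4) we have $s\R t$ and $u\R v$ in $H$. We also have $t\R u$. In
case (a) this is because $z_j$ is strictly dominant in $H_t$ and $H_u$ and
occurs in no tie. In cases (b) and (c) it follows from the Single Tie Lemma
\ref{lem:single}, as $M\ge p_j(t,b)+C\eta$.

Let $E$ be the restriction of $H$ to the rows $s$ and $v$. By the Transitivity
Lemma \ref{lem:trans} and (A2), $s\R v$ holds in $E$. Moreover $T(s,v)=Y$.

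\medskip\noindent\emph{Step 3. Shrinking the game.}
Put $Y_j^+:=Y_j\cup\{z_j\}$ and call the other strategies of opponent $j$ in $E$
\emph{outer}. Let $F$ be obtained from $E$ by deleting all outer strategies. We
show that $s\R v$ in $F$.

For each outer strategy $c$ of $j$ there is $f(c)\in Y_j$ such that in $E$
\begin{equation}\label{eq:cover}
p_j(a,c,y)\le p_j(a,f(c),y)\qquad\text{for all }a\in\{s,v\},\ y\in Y^+_{-j}.
\end{equation}
Indeed, for $c\in X_j\setminus Y_j$ let $f(c)$ be provided by the stability of
$Y$ in $G_s$. If $y$ involves some $z_k$, both sides equal $-M$. If
$y\in Y_{-j}$, the inequality holds for $a=s$ by the choice of $f(c)$. It holds
strictly for $a=v$, since the left side is $-M$ and the right side is a payoff
of $G'$. For $c\in X'_j\setminus Y_j$ use the stability of $Y$ in $G'_v$ and
exchange the roles of $s$ and $v$.

In cases (b) and (c) this shows that $c\VW f(c)$ with at most one tie. So the
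Weak Deletion Lemma \ref{lem:weak}(b), with $z=z_j$, lets us delete the outer
strategies one by one.

In case (a) the inequality (\ref{eq:cover}) need not extend to the outer
strategies of the other opponents, and we proceed indirectly. Add to $E$ a
\emph{copy} $\hat c$ of every outer strategy $c$. At all new joint strategies of
the opponents let $v$ be strictly better than $s$ for player $i$. Then $s\R v$
by (A4), and the set of ties is still $Y$. At a new entry opponent $j$ receives
$0$ if some other opponent plays a copy. If not, then $j$ plays a copy $\hat c$
and receives what $c$ would have given.

Now $c$ and $\hat c$ always give their owner the same payoff, so $c\VW\hat c$.
By the Weak Deletion Lemma \ref{lem:weak}(a), with $z=z_j$, we can delete all
outer strategies one by one and retain $s\R v$. After that $\hat c\VW f(c)$
holds for every copy: if another opponent plays a copy, both strategies yield
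$0$, and otherwise (\ref{eq:cover}) applies. So the same lemma lets us delete
the copies as well. What remains is $F$.

\medskip\noindent\emph{Step 4. The contradiction.}
In $F$ each $z_j$ is strictly dominated. By the Strict Deletion Lemma
\ref{lem:strict}, $s\R v$ or $s\PE v$ holds in the restriction to
$\{s,v\}\times Y$. The first is impossible because $Y$ consists of ties. In
cases (a) and (b) the second contradicts (\ref{eq:notnice}).

In case (c) $F$ is a $2\times2$ game. Deleting $z_j$ leads to the
$\Ra_R$-normal form $\{s,v\}\times\{b\}$. Deleting first $s$ and then $z_j$
leads to $\{v\}\times\{b\}$. So $\Ra_R$ is not UN.
\end{proof}

We can now answer the question of Subsection \ref{sec:motivation}.

\begin{theorem}[Trichotomy]\label{thm:trichotomy}
Let $n=2$.
\begin{enumerate}
\item The maximal consistent rules are exactly $\NW$, $L$ and $U$, and every
  consistent rule is contained in one of them.
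\item The relations $\Ra_L$ and $\Ra_U$ are UN, and every rule $R$ for which
  $\Ra_R$ is UN is contained in $L$ or in $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three rules are consistent, and $\Ra_L$ and $\Ra_U$ are UN, by
\cite[Theorem 11.3]{Apt04} and the Anchored Elimination Theorem
\ref{thm:anchored}. By the games (\ref{eq:games}) none of the three contains
another. Since $L$ and $U$ are the only anchored relations, the inclusions
follow from cases (b) and (c) of the Splicing Lemma \ref{lem:splice}.
\end{proof}

Condition (A4) cannot be dropped from (i). Let $s\mathrel{N}t$ mean that $s\W t$
and $G_s=G_t$. Then $L\cup N$ satisfies (A1)--(A3). It is transitive, because
$N$ is transitive and the composition of $N$ and $L$ in either order lies in
$L$. Further, $N\cup{\PE}$ is hereditary. So $L\cup N$ is consistent by the
Persistence Lemma \ref{lem:persistence}(ii). But it relates $s$ to $t$ in both
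of the first two games in (\ref{eq:games}), so it lies in none of $\NW$, $L$
and $U$.

For an arbitrary number of players, say that $R$ \df{tolerates duplicates} if
$s\R t$ remains true when an opponent is given a new strategy that is payoff
equivalent to an existing one.

\begin{theorem}[Classification]\label{thm:classification}
Let $n\ge2$.
\begin{enumerate}
\item The maximal consistent rules that respect dominant strategies are exactly
  the rules $R_K$, and these are pairwise distinct. In particular, for $n\ge3$
  there is a continuum of them.
\item The rules $L$ and $U$ tolerate duplicates. Every consistent rule that
  respects dominant strategies and tolerates duplicates is contained in $L$ or
  in $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each $R_K$ is a consistent rule that respects dominant strategies. A
consistent rule that contains $R_K$ also respects them, so by the Splicing Lemma
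\ref{lem:splice} it lies in some $R_{K'}$. The Incomparability Lemma
\ref{lem:incomparable} gives $K=K'$. So the rules $R_K$ are maximal and
distinct. Conversely, a maximal consistent rule that respects dominant
strategies lies in some $R_K$, and hence equals it.

(ii) Replacing a duplicate by its original turns a lower or upper box of the
enlarged game into one of the original game. This proves the first claim. If $R$
lies in neither $L$ nor $U$, then some $R$-related pair has a lower box and some
$R$-related pair has an upper box. Duplicate strategies that occur in these
boxes, and include the duplicates in the boxes, until all factors of both have
the same size. The pairs remain $R$-related, and the boxes remain stable and
consist of ties. They now have the same type, contrary to the Splicing Lemma
\ref{lem:splice}.
\end{proof}

\section{Mixed Strategies: Anchored Dominance}
\label{sec:mixed}

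For two players the rule $L$ has a counterpart for mixed strategies with a
simple meaning. Let $n=2$. For a strategy $s$ and a mixed strategy $m$ of player
$i$ write $s\LM m$ if $p_i(s,c)\le p_i(m,c)$ for all strategies $c$ of the
opponent, with strict inequality for every best response $c$ to $s$. In a step
$G\Ra_{\mathit{LM}}G'$ each deleted strategy has to be $\LM$-dominated in $G$ by
a mixed strategy whose support lies in $G'$.

\begin{theorem}[Mixed Anchored Elimination]\label{thm:mixed}
Let $n=2$.
\begin{enumerate}
\item A strategy $s$ is not $\LM$-dominated iff it is a best response to a mixed
  strategy of the opponent whose support contains a best response to $s$.
\item The relation $\Ra_{\mathit{LM}}$ is UN.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A$ be the matrix with the entries $A_{tc}=p_i(t,c)-p_i(s,c)$, and let
$e_b$ be the unit vector of a strategy $b$ of the opponent. Solutions of the
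system $\lambda\ge0$, $\lambda A\ge e_b$ for different $b$ can be added and
normalized. So $s$ is $\LM$-dominated iff this system is solvable for every best
response $b$ to $s$. By Farkas' Lemma it is unsolvable iff $A\mu\le0$ for some
$\mu\ge0$ with $\mu_b>0$.

(ii) Let $s\LM m$ in $G$. Among the mixed strategies that are everywhere at
least as good as $m$ choose one, $m^*$, that maximizes $\sum_cp_i(m^*,c)$. Then
$s\LM m^*$. No strategy in the support of $m^*$ is $\LM$-dominated, since
replacing it by a dominating mixed strategy would increase the sum. So $m^*$ is
a mixed strategy of the restriction $G''$ that consists of the strategies that
are not $\LM$-dominated in $G$.

Now let $G\Ra_{\mathit{LM}}G'$ and let $s$ belong to $G'$ but not to $G''$. Some
best response to $s$ survives in $G'$, because a mixed strategy that dominates a
best response is supported by best responses. Hence the best responses to $s$ in
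$G'$ are best responses in $G$, and $s\LM m^*$ holds in $G'$. So $G'=G''$ or
$G'\Ra_{\mathit{LM}}G''$. As $G''$ does not depend on $G'$, Newman's Lemma
\ref{lem:newman} applies.
\end{proof}

Thus $\LM$ describes a player who never excludes that the opponent has guessed
the chosen strategy and responds to it optimally. The concern about being found
out goes back to von Neumann and Morgenstern, and Halpern and Pass \cite{HP18}
base a different elimination procedure on it. Their players expect the opponents
to react to a deviation, whereas in (i) all deviations are evaluated against one
and the same belief.

\section{Conclusions}

Hereditarity is not needed for an order independent form of weak dominance, not
even in combination with payoff equivalence. For two players, under conditions
(A1)--(A4), giving it up produces exactly two new maximal relations. The table
lists the maximal consistent rules identified in this paper. The second column
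refers to $\Ra_R$ and the third to $\Ra_{R\cup\mathit{PE}}$.

\begin{center}
\begin{tabular}{|l|c|l|l|}
\hline
Rule $R$ & UN & $\sim$-UN & Maximality\\
\hline\hline
$\NW$, $n\ge2$ & no & yes, by \cite{MS97,Apt04} & Theorem \ref{thm:nice}\\
$L$ and $U$, $n=2$ & yes & yes & Theorem \ref{thm:trichotomy}\\
$R_K$, $n\ge3$ & yes & yes & Theorem \ref{thm:classification}\\
\hline
\end{tabular}
\end{center}

For two players the list is complete. For more players we proved completeness
only among the rules that respect dominant strategies, and the remaining maximal
rules are still to be determined. We also leave open the corresponding
classification for dominance by mixed strategies.

\begin{thebibliography}{99}

\bibitem{Apt04} K.~R. Apt. Uniform proofs of order independence for various
strategy elimination procedures. \emph{Contributions to Theoretical Economics}
4(1), Article 5, 2004. arXiv:cs/0403024.

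\bibitem{Apt11} K.~R. Apt. Direct proofs of order independence.
\emph{Economics Bulletin} 31(1), 2011. arXiv:1004.4727.

\bibitem{Bor93} T. B\"orgers. Pure strategy dominance. \emph{Econometrica}
61:423--430, 1993.

\bibitem{BBS16} F. Brandt, M. Brill and W. Suksompong. An ordinal minimax
theorem. \emph{Games and Economic Behavior} 95:107--112, 2016. arXiv:1412.4198.

\bibitem{GKZ90} I. Gilboa, E. Kalai and E. Zemel. On the order of eliminating
dominated strategies. \emph{Operations Research Letters} 9:85--89, 1990.

\bibitem{HP18} J.~Y. Halpern and R. Pass. Game theory with translucent players.
\emph{International Journal of Game Theory} 47, 2018. arXiv:1308.3778.

\bibitem{HS20} J. Hillas and D. Samet. Dominance rationality: a unified
approach. \emph{Games and Economic Behavior} 119:189--196, 2020.

\bibitem{Hue80} G. Huet. Confluent reductions: abstract properties and
applications to term rewriting systems. \emph{Journal of the ACM} 27:797--821,
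1980.

\bibitem{LQQ20} X. Luo, X. Qian and C. Qu. Iterated elimination procedures.
\emph{Economic Theory} 70, 2020.

\bibitem{MS97} L.~M. Marx and J.~M. Swinkels. Order independence for iterated
weak dominance. \emph{Games and Economic Behavior} 18:219--245, 1997.
Corrigendum, 31:324--329, 2000.

\bibitem{New42} M.~H.~A. Newman. On theories with a combinatorial definition of
``equivalence''. \emph{Annals of Mathematics} 43:223--243, 1942.

\bibitem{Sha64} L.~S. Shapley. Some topics in two-person games. In
\emph{Advances in Game Theory}, Annals of Mathematics Studies 52, pages 1--29.
Princeton University Press, 1964.

\end{thebibliography}

\end{document}
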